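\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\JJ}{\mathbf{J}}
\newcommand{\II}{\mathbf{I}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\DD}{\boldsymbol{\Delta}}
\newcommand{\ppi}{\boldsymbol{\pi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\op}{\textnormal{op}}
\newcommand{\as}{\textnormal{a.s.}}
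\DeclareMathOperator{\tr}{tr}

\title{On a counting proof of singular value concentration for sub-exponential random rate matrices, with application to the matrix exponential derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-based inference for continuous-time Markov chains can be accelerated by approximating the derivative of the matrix exponential. Didier, Glatt-Holtz, Holbrook, Magee and Suchard prove a ``blessing of dimensionality'' for one such approximation. It rests on the following theorem. If a $d\times d$ rate matrix has independent, identically distributed, sub-exponential rates of mean $\mu>0$, with or without a symmetry constraint, then almost surely all but its smallest singular value equal $\mu d+O(\sqrt{d\log d})$. We prove this theorem from Markov's inequality and a one-paragraph count, quoting no result from random matrix theory or matrix concentration. We also give short proofs of the accompanying deterministic error bounds, with two misprints corrected. Finally, for the same random rate matrices, we show that the affine-corrected approximation almost surely has error $O(1/d)$, uniformly in time and over directions of unit norm. The earlier dimension-dependent error bounds required symmetry.
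\end{abstract}

\begin{quote}
\small\textbf{Significance Statement.} The guarantee behind a fast gradient approximation in phylogenetics currently relies on limit theorems for the extreme eigenvalues of random matrices. For independent, identically distributed, sub-exponential rates, we (1) replace those theorems by an elementary count and (2) extend the guarantee to non-symmetric rate matrices.
\end{quote}

\noindent A continuous-time Markov chain on $d$ states is specified by a rate matrix $\QQ$, whose off-diagonal entries are non-negative and whose rows sum to zero. Fitting such a chain by gradient methods calls for the derivative of $e^{t\QQ}$ in a direction $\JJ$, which is given by Duhamel's formula \cite{najfeld}:
\begin{equation}\label{eq:duhamel}
\nabla_{\JJ}e^{t\QQ}=\int_0^t e^{(t-s)\QQ}\,\JJ\,e^{s\QQ}\,ds .
\end{equation}
Magee et al.\ \cite{magee} substitute the cheaper matrix $te^{t\QQ}\JJ$. Didier et al.\ \cite{didier} analyze the substitution in two steps. Their deterministic results identify the error up to a term that decays exponentially in $t$. Their probabilistic result, \cite[Theorem 3]{didier}, locates the singular values of a random $\QQ$. It is the source of the improvement with dimension and accounts for most of the work, so it is our main target.

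The proof in \cite{didier} splits $\QQ$ into four matrices, treats each in its own lemma, and recombines them through Weyl's inequalities for $\QQ\QQ^\top$. It quotes Bernstein's inequality and the almost sure limits of the largest eigenvalue of sample covariance matrices \cite{ybk} and of Wigner matrices \cite{bai}. Closely related eigenvalue estimates appear in \cite{bdj,dj,bcc}. In particular, Bordenave, Caputo and Chafa\"i \cite[Theorem 1.5]{bcc} view $\QQ$ as a perturbation of $\bbE\QQ$, as we do. They need only a fourth moment, but they too quote the limit of the norm of a matrix with independent entries.

There are other routes to a bound on $\QQ-\bbE\QQ$. One may write it as a sum over edges and apply a matrix concentration inequality, as Oliveira does for random graphs \cite{oliveira}. The sub-exponential matrix Bernstein inequality \cite[Theorem 6.2]{tropp12} suffices, and the difficulty then lies in Lieb's concavity theorem. Tropp's elementary treatment of the expected norm \cite{tropp15} uses instead symmetrization, a Hermitian dilation, a trace inequality and a matrix Khintchine inequality. The usual net argument \cite{vershynin} needs a truncation of the entries and a separate estimate for the diagonal.

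Our proof uses none of these tools. It keeps the sum over edges and expands a trace, so that the diagonal and off-diagonal entries, and the symmetric and non-symmetric models, are all handled at once. An edge that occurs $m$ times in a term costs a moment of order $(m-1)!$. This is exactly the number of ways in which each repetition of the edge can point back to an earlier occurrence. The weighted sum is therefore a plain count, and the crudest bound on that count gives the required rate. The whole argument is in Appendix~\ref{app:3}, which can be read independently of the other proofs.

The ingredients are classical. Bounding a norm by a high trace moment, and encoding the terms by new and repeated steps, goes back to F\"uredi and Koml\'os \cite{fk}. Schudy and Sviridenko \cite{ss} balance factorial moments against a combinatorial count for scalar polynomials. Obtaining $(m-1)!$ by pointing backwards is familiar from the Chinese restaurant process \cite{pitman}. Our contribution is to observe that, combined in this way, they prove the full theorem.

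In what follows, Theorems~\ref{thm:1}--\ref{thm:3} are numbered to match their counterparts in \cite{didier}. The first two come from a single identity. For Theorem~\ref{thm:1}, this is only a shorter arrangement of the original computation. For Theorem~\ref{thm:2}, it yields stronger bounds. Corollary~\ref{cor} then covers non-symmetric random rate matrices, for which \cite[Remark 4]{didier} offers numerical evidence.

\section{Rigorous Results}

We state the results here and prove the three theorems in Appendices~\ref{app:1}--\ref{app:3}.

Write $\mathcal M(d)$ for the real $d\times d$ matrices and $\mathcal R(d)$ for the rate matrices among them. Singular values are ordered as $\sigma_1\le\dots\le\sigma_d$. Matrix norms are submultiplicative, $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $|\cdot|$ is Euclidean length. With $\one$ the column vector of ones,
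\[
\HH:=\II-\tfrac1d\one\one^\top
\]
is the orthogonal projection onto $\one^\perp$.

\subsection*{Deterministic error bounds from one identity}

The \emph{group inverse} of $\QQ$ (see \cite{meyer}), when it exists, is the unique matrix $\QQ^+$ with
\begin{equation}\label{eq:group}
\QQ\QQ^+=\QQ^+\QQ,\qquad \QQ^+\QQ\QQ^+=\QQ^+,\qquad \QQ\QQ^+\QQ=\QQ .
\end{equation}
Put $\PP:=\II-\QQ\QQ^+$. Given the first condition, the third says that $\QQ\PP=\PP\QQ=\zero$, or equivalently that $e^{\tau\QQ}\PP=\PP e^{\tau\QQ}=\PP$ for all $\tau$. Thus \eqref{eq:group} is equivalent to the algebraic hypotheses of \cite[Theorem 1]{didier}. The error of the affine-corrected approximation proposed in that paper is
\begin{equation}\label{eq:F}
\FF(t):=\nabla_{\JJ}e^{t\QQ}-te^{t\QQ}\JJ+t\PP\JJ(\II-\PP).
\end{equation}

\begin{theorem}\label{thm:1}
Let $\QQ,\JJ\in\mathcal M(d)$, where $\QQ$ has a group inverse. Suppose that, for some matrix norm and some $C_0,\kappa>0$, we have $\|\QQ e^{\tau\QQ}\|\le C_0e^{-\kappa\tau}$ for all $\tau\ge0$. Then, for all $t\ge0$,
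\begin{equation}\label{eq:thm1}
\|\FF(t)+\QQ^+\JJ\PP+\PP\JJ\QQ^+\|\le C(1+t)e^{-\kappa t},
\end{equation}
where
\[
C=C_0\big(\|\PP\JJ(\QQ^+)^2\|+\|(\QQ^+)^2\JJ\PP\|+\|\QQ^+\JJ\|\big)+C_0^2\|\QQ^+\JJ\QQ^+\| .
\]
\end{theorem}

\begin{remark}
The statement in \cite[Eq.~24]{didier} has a minus sign before $\PP\JJ\QQ^+$, while the proof given there arrives at the plus sign. The minus sign is a misprint. With it, by \eqref{eq:thm1}, the left side would tend to $2\|\PP\JJ\QQ^+\|$. This limit is positive when, for instance, $d=2$, $\QQ=-2\HH$ and $\JJ=\operatorname{diag}(1,0)$.
\end{remark}

The next result has explicit constants for two classes of generators.

\begin{theorem}\label{thm:2}
Let $\|\cdot\|$ be the operator norm or the Frobenius norm, and let $\JJ\in\mathcal M(d)$ and $t\ge0$.
\begin{itemize}
\item[(i)] Let $\QQ\ne\zero$ be symmetric and negative semidefinite, and let $\kappa$ be the least modulus of a non-zero eigenvalue. Then $\QQ^+$ is the Moore--Penrose inverse, $\|\PP\|_{\op}\le1$, and
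\[
\|\FF(t)\|\le2\Big(\frac{\|\PP\|_{\op}}{\kappa}+te^{-\kappa t}\Big)\|\JJ\| .
\]
\item[(ii)] Let $\QQ\in\mathcal R(d)$, not necessarily symmetric, satisfy $\|\QQ+a\HH\|_{\op}\le\varepsilon a$ for some $a>0$ and $0\le\varepsilon<1$. Then $\QQ^+$ exists and, with $\kappa=(1-\varepsilon)a$,
\[
\|\FF(t)\|\le\frac{2}{(1-\varepsilon)^2}\Big(\frac1\kappa+te^{-\kappa t}\Big)\|\JJ\| .
\]
\end{itemize}
\end{theorem}

Part (i) implies all four bounds of \cite[Theorem 2]{didier}, with one misprint corrected, as we check at the end of Appendix~\ref{app:2}.

\subsection*{High-dimensional asymptotics via counting}

\begin{definition}
A random variable $X$ is \emph{sub-exponential} if, for some $c>0$, we have $\bbP(|X|\ge t)\le2e^{-ct}$ for all $t\ge0$.
\end{definition}

Such a variable has a finite exponential moment. If $\mu$ is its mean, dominated convergence therefore provides a constant $K>0$ with
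\begin{equation}\label{eq:K}
\bbE\,e^{2|X-\mu|/K}\le2 .
\end{equation}
We write $Y_d=O_{\as}(f(d))$ when $\sup_{d\ge2}|Y_d|/f(d)$ is almost surely finite. The main theorem is the following.

\begin{theorem}\label{thm:3}
Let $X\ge0$ be sub-exponential with mean $\mu>0$, and let $K$ satisfy \eqref{eq:K}. For each $d\ge2$, let $\QQ=\QQ(d)=(q_{ij})\in\mathcal R(d)$ be a random matrix such that either
\begin{itemize}
\item[(a)] the $q_{ij}$ with $i\ne j$ are independent copies of $X$, or
\item[(b)] $\QQ$ is symmetric and the $q_{ij}$ with $i>j$ are independent copies of $X$.
\end{itemize}
Then, for every $d\ge2$, with probability at least $1-d^{-2}$,
\begin{equation}\label{eq:finite}
\max_{2\le j\le d}|\sigma_j(\QQ)-\mu d|\le\|\QQ+\mu d\HH\|_{\op}\le40K\sqrt{d\log d}.
\end{equation}
Consequently, whatever the joint law of the matrices $\QQ(d)$,
\begin{equation}\label{eq:as}
\mu+O_{\as}\Big(\sqrt{\tfrac{\log d}{d}}\Big)\le\frac{\sigma_2(\QQ)}{d}\le\frac{\sigma_d(\QQ)}{d}\le\mu+O_{\as}\Big(\sqrt{\tfrac{\log d}{d}}\Big).
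\end{equation}
\end{theorem}

The assertion \eqref{eq:as} is \cite[Theorem 3]{didier}. The norm bound in \eqref{eq:finite} also supplies the hypothesis of Theorem~\ref{thm:2}(ii), with the following consequence.

\begin{corollary}\label{cor}
In either case of Theorem~\ref{thm:3}, almost surely, for all sufficiently large $d$ the group inverse $\QQ^+$ exists and
\[
\sup_{t\ge0}\|\FF(t)\|\le\frac{3}{\mu d}\,\|\JJ\|\qquad\text{for all }\JJ\in\mathcal M(d),
\]
in both the operator norm and the Frobenius norm.
\end{corollary}

\begin{proof}
By the Borel--Cantelli lemma, \eqref{eq:finite} almost surely holds for all large $d$. Apply Theorem~\ref{thm:2}(ii) with $a=\mu d$ and $\varepsilon=40K\mu^{-1}\sqrt{(\log d)/d}$, which tends to $0$. Since $te^{-\kappa t}\le1/(e\kappa)$, the bound is at most $2(1+e^{-1})(1-\varepsilon)^{-3}\|\JJ\|/(\mu d)$. Finally, $2(1+e^{-1})<3$.
\end{proof}

\begin{remark}
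In case (b), the singular values are the moduli of the eigenvalues, so Theorems~\ref{thm:2}(i) and~\ref{thm:3} also recover the corollary stated in \cite{didier}. Corollary~\ref{cor} adds case (a). It also improves the non-decaying Frobenius term from order $d^{-1/2}$ to order $d^{-1}$, and its bound remains of that order as $t\downarrow0$.
\end{remark}

\section*{Discussion}

The limit theorems quoted in \cite{didier} control the centered off-diagonal part of $\QQ$ at the scale $\sqrt d$, and proving them takes a careful enumeration of walks. Theorem~\ref{thm:3} asks only for the scale $\sqrt{d\log d}$. In a trace moment of order $2k$, with $k$ comparable to $\log d$, this leaves room for a factor $k^k$. That is the cost of letting $k$ repeated edges point anywhere, which is why no structural analysis of walks is needed.

The price is a crude constant: for sharp asymptotics under weaker moment assumptions, see \cite{bdj,dj,bcc}. The experiments in \cite{didier} also include Cauchy rates, and rates with random row and column effects. Our theorems on random matrices do not cover those two models.

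\begin{thebibliography}{99}\small

\bibitem{najfeld} I.~Najfeld and T.~F.~Havel, Derivatives of the matrix exponential and their computation. \emph{Adv.\ Appl.\ Math.} 16 (1995).

\bibitem{magee} A.~F.~Magee et al., Random-effects substitution models for phylogenetics via scalable gradient approximations. arXiv:2303.13642.

\bibitem{didier} G.~Didier, N.~E.~Glatt-Holtz, A.~J.~Holbrook, A.~F.~Magee and M.~A.~Suchard, On the surprising effectiveness of a simple matrix exponential derivative approximation, with application to global SARS-CoV-2. arXiv:2306.15841. Numbering and misprints refer to the arXiv version.

\bibitem{ybk} Y.~Q.~Yin, Z.~D.~Bai and P.~R.~Krishnaiah, On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. \emph{Probab.\ Theory Related Fields} 78 (1988).

\bibitem{bai} Z.~D.~Bai, Methodologies in spectral analysis of large dimensional random matrices, a review. \emph{Statist.\ Sinica} 9 (1999).

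\bibitem{bdj} W.~Bryc, A.~Dembo and T.~Jiang, Spectral measure of large random Hankel, Markov and Toeplitz matrices. \emph{Ann.\ Probab.} 34 (2006).

\bibitem{dj} X.~Ding and T.~Jiang, Spectral distributions of adjacency and Laplacian matrices of random graphs. \emph{Ann.\ Appl.\ Probab.} 20 (2010).

\bibitem{bcc} C.~Bordenave, P.~Caputo and D.~Chafa\"i, Spectrum of Markov generators on sparse random graphs. \emph{Comm.\ Pure Appl.\ Math.} 67 (2014). arXiv:1202.0644.

\bibitem{oliveira} R.~I.~Oliveira, Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600.

\bibitem{tropp12} J.~A.~Tropp, User-friendly tail bounds for sums of random matrices. \emph{Found.\ Comput.\ Math.} 12 (2012). arXiv:1004.4389.

\bibitem{tropp15} J.~A.~Tropp, The expected norm of a sum of independent random matrices: an elementary approach. arXiv:1506.04711.

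\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{fk} Z.~F\"uredi and J.~Koml\'os, The eigenvalues of random symmetric matrices. \emph{Combinatorica} 1 (1981).

\bibitem{ss} W.~Schudy and M.~Sviridenko, Bernstein-like concentration and moment inequalities for polynomials of independent random variables: multilinear case. arXiv:1109.5193.

\bibitem{pitman} J.~Pitman, \emph{Combinatorial Stochastic Processes}. Lecture Notes in Mathematics 1875, Springer, 2006.

\bibitem{meyer} C.~D.~Meyer, The role of the group generalized inverse in the theory of finite Markov chains. \emph{SIAM Rev.} 17 (1975).

\bibitem{deviation} P.~Coolen-Schrijner and E.~A.~van Doorn, The deviation matrix of a continuous-time Markov chain. \emph{Probab.\ Engrg.\ Inform.\ Sci.} 16 (2002).

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:1}}\label{app:1}

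Let $\RR(t):=e^{t\QQ}-\PP$, and write each exponential in \eqref{eq:duhamel} and \eqref{eq:F} as $\PP+\RR(\cdot)$. The terms free of $\RR$ add up to $t\PP\JJ\PP-t\PP\JJ+t\PP\JJ(\II-\PP)=\zero$. Hence
\begin{equation}\label{eq:identity}
\FF(t)=\int_0^t\big[\PP\JJ\RR(s)+\RR(s)\JJ\PP+\RR(t-s)\JJ\RR(s)\big]\,ds-t\RR(t)\JJ .
\end{equation}
Put $\WW(t):=\QQ e^{t\QQ}$, which commutes with $\QQ^+$. By \eqref{eq:group},
\[
\RR(t)=(\II-\PP)e^{t\QQ}=\QQ^+\WW(t),\qquad
\int_0^t\RR(s)\,ds=\QQ^+(e^{t\QQ}-\II)=(\QQ^+)^2\WW(t)-\QQ^+ .
\]
The matrix on the left of \eqref{eq:thm1} therefore equals
\[
\PP\JJ(\QQ^+)^2\WW(t)+\WW(t)(\QQ^+)^2\JJ\PP-t\WW(t)\QQ^+\JJ+\int_0^t\WW(t-s)\QQ^+\JJ\QQ^+\WW(s)\,ds .
\]
Applying $\|\WW(\tau)\|\le C_0e^{-\kappa\tau}$ to each term gives \eqref{eq:thm1}. \qed

\section{Proof of Theorem~\ref{thm:2}}\label{app:2}

Both norms satisfy $\|\mathbf A\JJ\mathbf B\|\le\|\mathbf A\|_{\op}\|\JJ\|\|\mathbf B\|_{\op}$. So if $\|\RR(s)\|_{\op}\le Me^{-\kappa s}$ for all $s\ge0$, where $M\ge1$, then \eqref{eq:identity} gives
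\begin{equation}\label{eq:general}
\|\FF(t)\|\le2\Big(\frac{M\|\PP\|_{\op}}{\kappa}+M^2te^{-\kappa t}\Big)\|\JJ\| .
\end{equation}

In case (i), diagonalize $\QQ$ in an orthonormal basis. The Moore--Penrose inverse satisfies \eqref{eq:group}, the matrix $\PP$ is the orthogonal projection onto $\ker\QQ$, and $\|\RR(s)\|_{\op}=e^{-\kappa s}$. Now take $M=1$ in \eqref{eq:general}.

In case (ii), let $M=(1-\varepsilon)^{-1}$ and $\DD=\QQ+a\HH$. Choose a stationary distribution, that is, a probability row vector $\ppi$ with $\ppi\QQ=\zero$. For the moment \emph{define} $\PP=\one\ppi$ and $\RR(t)=e^{t\QQ}-\PP$. We have $\PP^2=\PP$ and $\PP\QQ=\QQ\PP=\zero$. From $\PP(\II-\HH)=\II-\HH$ and $\PP\HH=\PP\DD/a$ we obtain
\[
\PP=(\II-\HH)+\PP\DD/a,\qquad \II-\PP=\HH-\PP\DD/a .
\]
The first identity gives $\|\PP\|_{\op}\le1+\varepsilon\|\PP\|_{\op}$, so $\|\PP\|_{\op}\le M$. The second then gives $\|\II-\PP\|_{\op}\le1+\varepsilon M=M$.

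Decay follows from the usual energy estimate. Since $\QQ=\QQ\HH$, for any $\xx$ the vector $\yy(t)=\HH e^{t\QQ}\xx\in\one^\perp$ solves $\yy'=\HH\QQ\yy$. Therefore
\[
\tfrac12\tfrac{d}{dt}|\yy|^2=\yy^\top\QQ\yy=-a|\yy|^2+\yy^\top\DD\yy\le-\kappa|\yy|^2,
\]
and $\|\HH e^{t\QQ}\|_{\op}\le e^{-\kappa t}$. As $\RR(t)=(\II-\PP)e^{t\QQ}=(\II-\PP)\HH e^{t\QQ}$, we conclude that $\|\RR(t)\|_{\op}\le Me^{-\kappa t}$.

It remains to identify $\PP$. Let $\GG=-\int_0^\infty\RR(t)\,dt$, the negative of the deviation matrix \cite{deviation}. Since $\QQ\RR=\RR\QQ=\RR'$, we have $\QQ\GG=\GG\QQ=\II-\PP$. Since $\RR(t)\PP=\zero$, we have $\GG\PP=\zero$. Hence $\GG\QQ\GG=\GG$ and $\QQ\GG\QQ=\QQ$. Thus $\GG=\QQ^+$ and $\PP=\II-\QQ\QQ^+$, and \eqref{eq:general} proves (ii). \qed

\medskip
We now check that (i) implies the four bounds of \cite[Eqs.~35, 36, 38, 39]{didier}. The factor misprinted as $(1+t)^{-t\mu_1d}$ in the third is to be read as $(1+t)e^{-t\mu_1d}$. Each bound then has the form $\big(A(1+t)e^{-\kappa't}+B\big)\|\JJ\|$, so it suffices to have $\kappa'\le\kappa$, $A\ge2$ and $B\ge2\|\PP\|_{\op}/\kappa$. In the notation of that paper, $\lambda_1(\QQ)$ is the least eigenvalue and $d_-\ge1$ is the rank of $\QQ$. For the first two bounds, the required inequalities follow from
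\[
|\lambda_1(\QQ)|\ge\kappa,\qquad \|\QQ^+\|_F\ge1/\kappa,\qquad \|\PP\|_{\op}\le\min\{1,\sqrt{d-d_-}\}.
\]
For the last two, they follow from the hypotheses $\mu_1d\le\kappa$ and $0<\mu_1\le\mu_2$ made there.

\section{Proof of Theorem~\ref{thm:3}}\label{app:3}

An \emph{edge} is a pair of distinct vertices in $\{1,\dots,d\}$, ordered in case (a) and unordered in case (b). There are at most $d^2$ edges, and each shares a vertex with at most $4d$ edges, itself included. For a sequence of edges $w=(\alpha_1,\dots,\alpha_{2k})$, let $m_\alpha$ be the number of occurrences of the edge $\alpha$. Call $w$ \emph{admissible} if consecutive edges share a vertex and no edge occurs exactly once. Products over $\alpha\in w$ run over the distinct edges of $w$. The proof uses one count, Lemma~\ref{lem}, which follows it.

\begin{proof}
Let $\uu_1,\dots,\uu_d$ be the standard basis. To the edge $\alpha$ from $i$ to $j$ attach the rate $q_\alpha=q_{ij}$ and the matrix
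\[
\LL_\alpha=\uu_i(\uu_j-\uu_i)^\top\ \text{ in case (a)},\qquad
\LL_\alpha=-(\uu_i-\uu_j)(\uu_i-\uu_j)^\top\ \text{ in case (b)}.
\]
This matrix has rank one, has operator norm at most $2$, and is supported on $\{i,j\}\times\{i,j\}$. In both cases $\QQ=\sum_\alpha q_\alpha\LL_\alpha$ and $\sum_\alpha\LL_\alpha=-d\HH$. Hence
\[
\DD:=\QQ+\mu d\HH=\sum_\alpha\xi_\alpha\LL_\alpha,\qquad \xi_\alpha:=q_\alpha-\mu .
\]
The $\xi_\alpha$ are independent and centered. By \eqref{eq:K} and the inequality $1+x^m/m!\le e^x$ for $x\ge0$,
\begin{equation}\label{eq:moments}
\bbE|\xi_\alpha|^m\le m!\,(K/2)^m\le(m-1)!\,K^m\qquad(m\ge1).
\end{equation}

Since $\QQ\one=\zero$, the matrix $\QQ^\top\QQ$ has an orthonormal eigenbasis containing $\one/\sqrt d$. Each of $\sigma_2(\QQ),\dots,\sigma_d(\QQ)$ therefore equals $|\QQ\xx|=|\DD\xx-\mu d\xx|$ for some unit vector $\xx\perp\one$. The triangle inequality gives the first inequality in \eqref{eq:finite}.

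For the second, let $1\le k\le2d$ and expand
\[
\bbE\|\DD\|_{\op}^{2k}\le\bbE\tr\big[(\DD\DD^\top)^k\big]
=\sum_{\alpha_1,\dots,\alpha_{2k}}\bbE[\xi_{\alpha_1}\cdots\xi_{\alpha_{2k}}]\,
\tr\big[\LL_{\alpha_1}\LL_{\alpha_2}^\top\cdots\LL_{\alpha_{2k-1}}\LL_{\alpha_{2k}}^\top\big].
\]
The expectation vanishes if some edge occurs exactly once. The matrix product vanishes if two consecutive edges share no vertex. In every term the product has rank at most one, so its trace is bounded in modulus by its operator norm, which is at most $2^{2k}$. By independence, \eqref{eq:moments} and Lemma~\ref{lem},
\[
\bbE\|\DD\|_{\op}^{2k}\le(2K)^{2k}\sum_{w\text{ admissible}}\ \prod_{\alpha\in w}(m_\alpha-1)!\ \le\ d\,(128K^2dk)^k .
\]
Take $k=\lceil3\log d\rceil$, so that $k\le2d$ and $k\le4.5\log d$ for every $d\ge2$. Markov's inequality yields
\[
\bbP\Big(\|\DD\|_{\op}>40K\sqrt{d\log d}\Big)\le d\Big(\frac{128k}{1600\log d}\Big)^k\le d\,(0.36)^k\le de^{-k}\le d^{-2}.
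\]
This proves \eqref{eq:finite}. By the Borel--Cantelli lemma, \eqref{eq:finite} almost surely fails for only finitely many $d$. These are absorbed into the random constant in \eqref{eq:as}.
\end{proof}

\begin{lemma}\label{lem}
For $1\le k\le2d$, the admissible sequences $w$ of length $2k$ satisfy
\[
\sum_{w}\ \prod_{\alpha\in w}(m_\alpha-1)!\ \le\ d\,(32dk)^k .
\]
\end{lemma}

\begin{proof}
Form a \emph{code} for $w$ by keeping the first occurrence of each edge and replacing every later occurrence by the position of any earlier occurrence of the same edge. For $j\ge2$, the $j$th occurrence has $j-1$ possible replacements, so $w$ has exactly $\prod_{\alpha\in w}(m_\alpha-1)!$ codes. A code, read from left to right, determines its sequence. The sum in question is therefore the total number of codes. There are at most $2^{2k}$ choices for the set of positions at which an edge is kept. This set contains position $1$, and it has size $r\le k$ because every edge of $w$ occurs at least twice. Fix the set and fill in the code from left to right. The first edge has at most $d^2\le d\cdot4d$ possible values. Every other kept edge has at most $4d$, since it shares a vertex with the preceding edge, which is already determined. Each remaining entry is a position and has at most $2k$ possible values. As $r\le k$ and $2k\le4d$, each set accounts for at most
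\[
d\,(4d)^r(2k)^{2k-r}\le d\,(4d)^k(2k)^k=d\,(8dk)^k
\]
codes. Multiplying by $2^{2k}$ completes the proof.
\end{proof}

\end{document}
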